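# A Short Proof of the Identifiability of Generalized Gamma Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Krylov, Fan, Zerubia and Emery stated that finite mixtures of generalized Gamma distributions (GΓDs) are identifiable when the power parameter may take any nonzero real value. Their proof uses Mellin transforms, Stirling's formula and a general identifiability criterion, and as printed it covers only positive powers. This paper gives a short direct proof of the full statement, including mixtures that contain powers of both signs. After an exponential change of variable, the densities extend to entire functions, and one of them outgrows all the others along a horizontal line. The only result invoked is the identity theorem for holomorphic functions.

**Index Terms**

Finite mixture model, generalized Gamma distribution, identifiability, linear independence, analytic continuation.

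## I. INTRODUCTION

Finite mixtures are a standard tool for describing heterogeneous data, such as the multimodal and heavy-tailed histograms of synthetic aperture radar (SAR) images. For such images, Li *et al.* [1] proposed the generalized Gamma mixture model (GΓMM), whose components belong to the family of Stacy [2] with a power parameter of either sign. Estimating its parameters is meaningful only if the model is identifiable, that is, if a mixture density determines its components and their weights. This property is Theorem 1 of [1] and is the subject of the present paper.

The earlier approaches closest to this problem are of two kinds. The first works on the real line. Teicher [3] treated normal and Gamma mixtures by ordering integral transforms of the components so that one term dominates in a limit. Yakowitz and Spragins [4] showed that identifiability is equivalent to linear independence of the components. Further families, including the Weibull, were treated by Ahmad [5], and Atienza *et al.* [6] relaxed Teicher's condition. The proof in [1] verifies the condition of [6] by applying Stirling's formula to moments of order $u\to+\infty$. These moments are infinite when the power is negative, so that argument establishes only the case of positive powers.

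The second kind uses complex analysis. The idea of continuing densities to complex arguments in order to expose a dominant term is, to our recollection, that of Kent's work on directional distributions [7]. More recently, Fraiman *et al.* [8] derived an identifiability criterion from Borel's theorem on sums of exponentials of entire functions [9]. Their criterion does not cover the GΓMM, but Borel's theorem itself can be applied, at the price of invoking a generalization of Picard's theorem.

We combine the dominant-term principle of [3] with analytic continuation, and claim neither idea as new. Our contribution is a choice of component and of complex line for which a single elementary estimate proves the whole theorem, with no separate treatment of the two signs of the power. We have not found this argument for the GΓMM in the literature.

Section II defines the model and proves the theorem. Section III compares the proof with the alternatives, and Section IV concludes.

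## II. MODEL FORMULATION AND IDENTIFIABILITY

### A. Generalized Gamma Distribution

For $\theta=(\nu,\kappa,\sigma)$ with power $\nu\neq0$, shape $\kappa>0$ and scale $\sigma>0$, the GΓD has density

$$
f_\theta(x)=\frac{|\nu|}{\sigma\Gamma(\kappa)}\left(\frac{x}{\sigma}\right)^{\kappa\nu-1}\exp\left\{-\left(\frac{x}{\sigma}\right)^{\nu}\right\},\qquad x>0. \tag{1}
$$

Put $b=\sigma^{-\nu}>0$. The triple $(\nu,b,\kappa)$ determines $\theta$, and

$$
x f_\theta(x)=\frac{|\nu|\,b^{\kappa}}{\Gamma(\kappa)}\;x^{\kappa\nu}\exp\{-b\,x^{\nu}\}. \tag{2}
$$

### B. Generalized Gamma Mixture Model

A GΓMM is a density $\sum_{m=1}^{M}\pi_m f_{\theta_m}$, where $M$ is finite, the triples $\theta_m$ are distinct, and the weights $\pi_m$ are positive and sum to one. Such densities are continuous, so two of them define the same distribution exactly when they agree at every $x>0$.

The proof below uses the *identity theorem*: an entire function that vanishes on a set with an accumulation point in $\mathbb C$ vanishes everywhere.

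***Theorem 1*** (stated in [1]): Let

$$
H_1=\sum_{m=1}^{M_1}\pi_{1m}f_{\theta_{1m}},\qquad H_2=\sum_{m=1}^{M_2}\pi_{2m}f_{\theta_{2m}} \tag{3}
$$

be two GΓMMs, with arbitrary nonzero real powers. If $H_1=H_2$, then $M_1=M_2$, and the pairs $(\pi_{1m},\theta_{1m})$ are a permutation of the pairs $(\pi_{2m},\theta_{2m})$.

*Proof:* Suppose the conclusion fails. Collecting the terms of $H_1-H_2$ that have the same parameter triple, and discarding those that cancel, leaves a relation

$$
\sum_{m=1}^{n}c_m f_{\theta_m}(x)=0,\qquad x>0, \tag{4}
$$

with $n\ge1$, distinct $\theta_m$, and all $c_m\ne0$.

Number the terms so that $(|\nu_1|,b_1,\kappa_1)$ is lexicographically largest, breaking ties arbitrarily, and put $\rho_m=\nu_m/\nu_1\le 1$. Since the $\theta_m$ are distinct, every $m\ge2$ satisfies

$$
[\rho_m<1],\quad\text{or}\quad[\rho_m=1,\ b_m<b_1],\quad\text{or}\quad[\rho_m=1,\ b_m=b_1,\ \kappa_m<\kappa_1]. \tag{5}
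$$

Multiply (4) by $x$ and substitute $x=e^{z/\nu_1}$. By (2), there are constants $d_m\neq0$ such that

$$
\sum_{m=1}^{n}d_m g_m(z)=0,\qquad g_m(z)=\exp\{\kappa_m\rho_m z-b_m e^{\rho_m z}\}, \tag{6}
$$

for all real $z$. The functions $g_m$ are entire, so (6) holds for all complex $z$.

Take $z=s+i\pi$ with $s$ real. Then $-e^{z}=e^{s}$, and hence $|g_1(z)|=\exp\{\kappa_1 s+b_1e^{s}\}$. Since $\operatorname{Re}(-e^{\rho_m z})\le e^{\rho_m s}$, we obtain

$$
\log\left|\frac{g_m(z)}{g_1(z)}\right|\le(\kappa_m\rho_m-\kappa_1)\,s+b_m e^{\rho_m s}-b_1e^{s}. \tag{7}
$$

Let $m\ge 2$ and $s\to+\infty$. In the three cases of (5), the right-hand side of (7) is asymptotic to $-b_1e^s$, $-(b_1-b_m)e^s$ and $-(\kappa_1-\kappa_m)s$, respectively, so it tends to $-\infty$. Dividing (6) by $g_1(z)$ and passing to the limit gives $d_1=0$, a contradiction. ∎

## III. DISCUSSION

### A. The Role of the Complex Line

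The proof cannot be replaced by picking a dominant density as $x\to0$ or $x\to+\infty$. Consider the four GΓDs with $\nu=\pm1$, $\kappa=1$ and $\sigma\in\{1,2\}$, namely

$$
e^{-x},\qquad \tfrac12e^{-x/2},\qquad x^{-2}e^{-1/x},\qquad 2x^{-2}e^{-2/x}. \tag{8}
$$

As $x\to0$, the first two are the largest and their ratio tends to a positive constant. As $x\to+\infty$, the same is true of the last two. Thus no single component dominates at either end.

The shift by $i\pi$ removes this difficulty by turning the decaying factor $\exp\{-b_1e^{s}\}$ into the growing factor $\exp\{b_1e^{s}\}$. Components whose power has the opposite sign to $\nu_1$ then fall under the first case of (5) and need no special attention.

### B. Comparison With Other Arguments

*1) The moment argument:* The proof in [1] is based on

$$
\int_0^\infty x^u f_\theta(x)\,dx=\sigma^u\,\frac{\Gamma(\kappa+u/\nu)}{\Gamma(\kappa)},\qquad \kappa+u/\nu>0. \tag{9}
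$$

It expands (9) by Stirling's formula as $u\to+\infty$, orders the resulting expressions, and appeals to [6]. For $\nu<0$, however, the integral is finite only when $u<\kappa|\nu|$, so the range $u\in(-\kappa\nu,+\infty)$ used in [1, eq. (7)] is not valid. The substitution $x\mapsto1/x$ repairs the argument when all powers are negative. When both signs occur, the moments of the mixture are finite only for $u$ in a bounded interval, and a further argument is required.

The proof in Section II retains a three-level ordering of the parameters. It needs no transform, no property of $\Gamma$ beyond $\Gamma(\kappa)\neq0$, and no external identifiability criterion, and it covers all signs at once.

*2) Borel's theorem:* This result [9], in the form quoted in [8, Lemma 3.4], says that if $h_1,\dots,h_n$ are entire and $\sum_m e^{h_m}\equiv0$, then $h_j-h_k$ is constant for some $j\ne k$. The criterion derived from it in [8, Theorem 3.3] requires characteristic functions with zero-free entire extensions. That hypothesis fails for a GΓD with $\nu<0$, which has infinite moments. It also fails for the logarithm of any GΓD variable, because the continuation of (9) has poles.

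One can instead apply Borel's theorem directly to (6), after checking that the differences of the exponents are nonconstant. This places the difficulty inside a result whose case $n=3$ already yields Picard's little theorem. In Section II, the estimate (7) replaces both that result and the check.

### C. Further Consequences

The same proof shows that GΓDs with distinct parameter triples are linearly independent, since it rules out every relation of the form (4). Moreover, the identity theorem needs (6) only on a set with a finite accumulation point. Theorem 1 therefore remains true if $H_1=H_2$ is assumed only on a subset of $(0,\infty)$ that accumulates at a point of $(0,\infty)$, for example an arbitrarily short open interval.

## IV. CONCLUSION

Finite mixtures of generalized Gamma distributions are identifiable over the whole parameter range $\nu\ne0$, $\kappa>0$, $\sigma>0$. The proof consists of one substitution, the identity theorem and one growth estimate. It confirms the identifiability theorem of [1] in the generality in which it was stated, including the negative and mixed powers that the printed argument does not reach.
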